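\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\shat}{\hat\sigma}

\title{Approximation Schemes for Coordinated Vehicle Platooning:\\
Algorithms, Speed Tolerance and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinated platooning asks for routes and departure times that minimize the fuel used by a fleet with time windows. We give the first approximation scheme, to our knowledge, for this joint problem with arbitrarily many vehicles. It applies to road networks of bounded doubling dimension and windows at most a constant multiple of the trip time, and it lets vehicles vary their speed by an arbitrarily small fixed fraction. Every window is met, and the fuel used exceeds the fixed-speed optimum by at most an $\eps$ fraction of that optimum's platooning savings. The running time is quasi-polynomial in general. A polynomial-time variant is an approximation scheme for total fuel when only followers save and platoon size is unrestricted. We also show that without the speed tolerance, or without the dimension bound, it is NP-hard to obtain any constant fraction of the savings, even when almost every mile can be driven in a platoon.
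\end{abstract}

\section{Introduction}
Trucks that drive closely behind one another meet less air resistance and burn less fuel. A coordinator who knows the day's trips can create such platoons by choosing routes and departure times. The gain is a few percent of the fuel bill, so a plan with no platoons already has a good approximation ratio. An informative guarantee must therefore have an error that is small compared with the \emph{savings}.

Larsson et al.~\cite{LSL} show that platoon routing is NP-hard even on planar graphs without deadlines. Work on the joint routing and scheduling problem has concentrated on integer programming and heuristics, often over time-expanded networks \cite{ASYM,ZL}. Exact polynomial algorithms are known for some cases with a single common path \cite{BBS} or with two-truck platoons \cite{BAZ}, and an approximation scheme is known for a fleet of two trucks \cite{XCC}. Speed changes are used to form platoons along fixed routes in \cite{HJD}.

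Our starting point is the work of Luo and Larson~\cite{LL}. Their coordinated vehicle platooning problem (CVPP) has continuous time, no intermediate stops, savings for leaders as well as followers, and a limit on platoon size. Their heuristic alternates between routing and scheduling. They bound its gap when the routes repeat, and prove optimality under a further condition that refers to an optimal solution. Luo~\cite{Luo} later gave approximation algorithms for the scheduling step when the fixed routes form a tree. These include an approximation scheme when the degrees, the number of edges per route and the ratios of edge lengths are all bounded. These results leave open whether routes and schedules can be optimized \emph{together} to any desired accuracy. Luo and Larson note that real vehicles can adjust their speed slightly, and they leave this out of their model. We show that the answer depends on this freedom.

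We use several established techniques. Shifted decompositions and dynamic programs over rounded boundary points come from \cite{HM,Arora,Talwar}. Similar dynamic programs for capacitated and deadline routing appear in \cite{JS,RS}. Giving up objects cut far above their own scale is as in \cite{CFS}, and letting the dynamic program choose cluster radii is as in \cite{BGK}. Speed augmentation is standard in scheduling \cite{KP} and has been used for routing with time windows \cite{FW}. Our repair step is a one-dimensional Lipschitz truncation, and our exact routine for few vehicles is the product construction of \cite{FHW}. Reductions from label cover to network design go back at least to \cite{DK}.

\subsection{Description of the Problem}
Each vehicle must drive from its origin to its destination within a time window and without stopping. Vehicles that drive a road together save fuel, and total fuel is to be minimized. Three features obstruct a direct use of the techniques above. First, a platoon requires exact simultaneity, so a small detour can destroy all later meetings of a vehicle. Second, one long trip can lead many short ones, so trips of very different lengths cannot be planned separately. Third, the savings can be an arbitrarily small part of the total, so we cannot afford to round every trajectory.

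\subsection{Contributions and Organization}
Theorem~\ref{thm:main} gives an approximation scheme for the CVPP with a small speed tolerance, with error measured against the savings. Its running time is polynomial when trip lengths lie within a constant ratio and quasi-polynomial otherwise. The same algorithm has a polynomial-time setting for all trip lengths. That setting loses a factor of at most two in the savings, and none when only followers save and platoon size is unrestricted. Theorem~\ref{thm:exact} removes the speed tolerance when trips have comparable lengths, windows have slack, and fuel is proportional to time. Theorem~\ref{thm:hard} shows that with neither slack nor tolerance the savings are inapproximable, even on networks that embed in a line with constant distortion.

Section~\ref{sec:method} presents the model, the algorithm and its guarantees. Section~\ref{sec:hard} presents the lower bounds. All proofs are in the appendices.

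\section{Problem Formulation and Solution Method}\label{sec:method}
\subsection{Formal Description}\label{sec:model}
The network is a directed graph $(\cN,\cE)$. Edge $e$ has fuel cost $C_e$ and integer free-flow travel time $T_e\ge1$. Vehicle $v\in\cV$ has origin $O_v$, destination $D_v\ne O_v$, and a window $[T^O_v,T^D_v]\subseteq[0,H]$ with integer ends and length $W_v$. Let $\tau_v$ be its fastest trip time, and put
\[
\tau_{\min}=\min_v\tau_v,\qquad \Delta=\max_v\tau_v/\tau_{\min}.
\]
Running times are measured in $n$, the input length plus the size $|\cE|H$ of the time-expanded network. Thus $\Delta\le n$.

A platoon has between two and $\lambda\in\{2,3,\dots,\infty\}$ vehicles. Its leader saves a fraction $\sigma^l$ of its fuel and each follower a fraction $\sigma^f$, where $0\le\sigma^l\le\sigma^f\le1/2$ and $\sigma^f>0$. Define
\[
\sbar=\sigma^f-\frac{\sigma^f-\sigma^l}{\lambda},\qquad
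\shat=\sigma^l+\sigma^f,\qquad \rho=\sbar/\shat\in[1/2,1].
\]
Here $\sbar$ is the saving per vehicle in a full platoon, and $\shat$ is the saving of a pair.

\begin{definition}
For $0\le\delta<1$, a \emph{$\delta$-plan} moves each vehicle along a walk from $O_v$ to $D_v$ within its window. Its pace, the time spent per unit of free-flow time, is piecewise constant with values in $[1-\delta,1+\delta]$. Vehicles that drive a stretch of an edge together at pace $1$ may form platoons on that stretch and save pro rata. A $0$-plan is called \emph{exact}. For a plan $P$, let $Z(P)$ be the cost of its routes without platooning, $G(P)$ its gross platooning savings, and $z(P)=Z(P)-G(P)$ its fuel.
\end{definition}

The CVPP is to minimize $z$ over exact plans. This is the model of \cite{LL}, except that our routes may revisit nodes. Let $z_v$ be the least cost of an exact solo trip of $v$, and let $z_0=\sum_vz_v$. Let $d$ be the shortest-path metric for the times $T_e$ when directions are ignored.

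\begin{assumption}\label{ass}
There are constants $\alpha,\kappa,r$ such that:
\begin{itemize}
\item[(A1)] every ball of $d$ can be covered by $2^\alpha$ balls of half its radius;
\item[(A2)] $T_e\le C_e\le\kappa T_e$ for all $e$, and for all nodes $i,j$ some directed path from $i$ to $j$ takes time at most $\kappa d(i,j)$;
\item[(A3)] $\tau_v\le W_v\le(1+r)\tau_v$ for all $v$.
\end{itemize}
\end{assumption}

Condition (A1) holds whenever travel times are within a constant factor of straight-line distances on a map; planarity is not needed. In (A3), $r$ bounds the time-flexibility rate of \cite{LL}, whose main experiments use the value $1$.

Let $s(k)$ be the largest total saving rate that $k$ vehicles driving together can obtain, and let $g(k)=k-s(k)$.

\begin{observation}\label{obs}
The function $g$ is subadditive, $0\le s(k+1)-s(k)\le\shat\le1$, and $\sbar(k-1)\le s(k)\le\sbar k$.
\end{observation}

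\subsection{A Relaxation with Priced Gaps}\label{sec:relax}
A \emph{point} is an element of $\cN\times\{0,\dots,H\}$. We put $d((i,t),(j,t'))=\max\{d(i,j),|t-t'|\}$. A pair of points $a=((i,t),(j,t'))$ is a \emph{leg} if some walk from $i$ to $j$ takes time exactly $t'-t$. Let $C_a$ be the least cost of such a walk. The \emph{gap} of a sequence of pairs $(p_1,q_1),\dots,(p_k,q_k)$, going from $p$ to $q$, is
\[
d(p,p_1)+d(q_1,p_2)+\dots+d(q_k,q).
\]
Let $\mathcal O_v$ and $\mathcal D_v$ be the sets of points at $O_v$ and $D_v$ whose times lie in the window of $v$.

\begin{definition}
A \emph{sketch} gives each vehicle a sequence of legs going from a point of $\mathcal O_v$ to a point of $\mathcal D_v$. If leg $a$ occurs $k_a$ times in all, the sketch costs
\[
\sum_aC_a\,g(k_a)+\beta\cdot(\text{sum of the gaps}),\qquad \beta=5\kappa^2/\delta .
\]
\end{definition}

A sketch lets a vehicle jump in space and in time, even backward, at a price. The next result, proven in Appendix~\ref{app:repair}, is the only place where the speed tolerance is used.

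\begin{proposition}\label{prop:repair}
A sketch can be converted in polynomial time into a $\delta$-plan whose fuel is at most the cost of the sketch.
\end{proposition}

With $\beta=9\kappa^2/\delta$ the proposition, and with it Theorem~\ref{thm:main}, remains true when fuel is charged at double rate wherever the pace is not $1$. The results therefore do not depend on speed changes being free.

\subsection{A Dynamic Program over Space-Time Boxes}\label{sec:dp}
The algorithm has integer parameters $K\ge2$, $J\ge1$ and $m\ge1$, where $K$ and $J$ are powers of two.

\subsubsection{Notation.}
The \emph{birth level} $\ell_v$ of $v$ is the least power of two that is at least $KW_v$. The \emph{levels} are the powers of two from $\ell_{\min}=\min_v\ell_v$ to $\ell_{\max}=\max_v\ell_v$. Their number is $h\le\log_2((1+r)\Delta)+2$.

Fix integer offsets $0\le\zeta<\ell_{\max}$ and $0\le\xi<K\ell_{\max}$. The \emph{slabs} of level $\ell$ are the time intervals $[\zeta+i\ell,\zeta+(i+1)\ell]$, $i\in\mathbb Z$. A vehicle whose window lies in no slab of its birth level drives alone and is set aside.

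For each level $\ell$, fix an ordered maximal set of \emph{centers} in $\cN$ with pairwise distances greater than $JK\ell$, independently of the offsets. For each \emph{option} $j\in\{0,\dots,J-1\}$, the partition $\Pi_{\ell,j}$ assigns every node to the first center within distance
\[
(J+j)K\ell+(\xi\bmod K\ell).
\]
A partition \emph{splits} a walk or a node set if its nodes lie in more than one cluster.

\begin{lemma}\label{lem:part}
There is a constant $c=c(\alpha)$ with the following properties.
\begin{itemize}
\item[(a)] Clusters of level $\ell$ have diameter less than $4JK\ell$, and each meets at most $c$ clusters of any $\Pi_{\ell/2,j}$.
\item[(b)] A node set of diameter $x\le\ell$ is split by at most $c$ of the $J$ partitions of level $\ell$.
\item[(c)] For uniformly random $\xi$, such a set is split by at least one of them with probability at most $cx/(K\ell)$.
\end{itemize}
\end{lemma}

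A \emph{box} $(U,I)$ consists of a node set and a slab, and has the level of that slab. The top boxes pair the clusters of $\Pi_{\ell_{\max},0}$ with the top-level slabs that meet $[0,H]$. Under option $j$, the \emph{children} of a box $(U,I)$ of level $\ell>\ell_{\min}$ are the boxes $(U\cap U',I')$, where $U'\in\Pi_{\ell/2,j}$ meets $U$ and $I'$ is a half of $I$. A \emph{bottom} box, of level $\ell_{\min}$, has one formal child $\bot$. Vehicle $v$ is \emph{born} in $(U,I)$ if the level is $\ell_v$, $O_v\in U$, and its window lies in $I$.

A \emph{rule} for a box and an option consists of a pair of points $(p,q)$, its \emph{head}, and a sequence of one to three pairs of points, its \emph{moves}. Each move is either a leg that is \emph{driven}, or a pair that is \emph{sent} to a child. A rule sends at most one move to each child. Its gap is that of its moves going from $p$ to $q$. A multiset is \emph{admissible} if it has at most $|\cV|$ elements, of which at most $m$ are distinct.

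\subsubsection{The recurrence.}
For a box $B$ and an admissible multiset $R$ of pairs of points, $F(B,R)$ is the cost of joining each pair of $R$ and serving the vehicles born in or below $B$:
\begin{equation}\label{eq:dp}
F(B,R)=\min_{j,\Gamma}\Big\{\operatorname{match}(\Gamma,R)+\sum_aC_a\,g(k_a)+\beta\operatorname{gap}(\Gamma)+\sum_{B'}F(B',R_{B'})\Big\}.
\end{equation}
Here $\Gamma$ ranges over the admissible multisets of rules whose multiset of heads contains $R$. The number $k_a$ counts the driven moves equal to $a$, and $R_{B'}$ is the multiset of moves sent to child $B'$. The term $\operatorname{match}(\Gamma,R)$ is the least cost of assigning the remaining heads to distinct vehicles born in $B$. Assigning $(p,q)$ to $v$ costs $\beta(d(p,\mathcal O_v)+d(q,\mathcal D_v))$, and a vehicle born in $B$ that receives no head costs $z_v$. If $|R|\le m$, then $F(\bot,R)$ is the least fuel of exact trajectories joining the pairs of $R$. All other or infeasible cases have value $\infty$.

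\begin{algorithm}\label{alg}
For every pair $(\zeta,\xi)$, evaluate \eqref{eq:dp} from the bottom up. The \emph{value} of the pair is the sum of $F(B,\emptyset)$ over the top boxes and of $z_v$ over the vehicles set aside. Take a pair of least value, expand its rules into a sketch, and apply Proposition~\ref{prop:repair}.
\end{algorithm}

\begin{proposition}\label{prop:dp}
Algorithm~\ref{alg} is deterministic and runs in time $n^{O(m)}K^{O(1)}(2cJ)^{O(h)}$. It returns a $\delta$-plan whose fuel is at most the least value of a pair $(\zeta,\xi)$.
\end{proposition}

Lemma~\ref{lem:part} and Proposition~\ref{prop:dp} are proven in Appendix~\ref{app:dp}.

\subsection{Performance Guarantees}\label{sec:guar}
A box that contains few vehicles can record their positions exactly. A box that contains many must round them. But then many vehicles have nearly the same trajectory, and merging them would save far more than the rounding costs. This is why the error can be charged to the savings.

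In polynomial time we cannot afford a fixed loss at each of the $h$ levels. We therefore merge similar trajectories permanently, so that no part of a trip is rounded twice. So few long trips then remain near any box that some option avoids splitting all of them. The proofs of the next two theorems are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $\alpha,\kappa,r,\sigma^f$ and $\eps,\delta\in(0,1)$, and let Assumption~\ref{ass} hold. For each statement below, the parameters of Algorithm~\ref{alg} can be chosen so that its $\delta$-plan $\widehat P$ satisfies the stated bound for every exact plan $P$.
\begin{itemize}
\item[(a)] In time $n^{O((\log 2\Delta)^{c_0})}$, where $c_0=O(\alpha+1)$,
\[ z(\widehat P)\le Z(P)-(1-\eps)G(P). \]
\item[(b)] In time polynomial in $n$, whatever $\Delta$ is,
\[ z(\widehat P)\le(1+\eps)Z(P)-\rho\,G(P). \]
\item[(c)] If also $T_e\le\kappa\tau_{\min}$ for all edges, then in time polynomial in $n$, whatever $\Delta$ is,
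\[ z(\widehat P)\le Z(P)-(1-\eps)\rho\,G(P). \]
\end{itemize}
\end{theorem}

For an optimal exact plan $P^*$, part (a) gives $z(\widehat P)\le z(P^*)+\eps G(P^*)\le(1+\eps)z(P^*)$. If the detours of $P^*$ use up at most half of its gross savings, then $\widehat P$ attains a $1-2\eps$ fraction of the optimal net savings $z_0-z(P^*)$, however small these are.

When $\sigma^l=0$ and $\lambda=\infty$, which is the cost model of \cite{LSL}, we have $\rho=1$. Parts (b) and (c) are then polynomial-time approximation schemes. For the rates $\sigma^l=0.02$ and $\sigma^f=0.1$ of \cite{LL}, we have $\rho\ge0.7$ whenever $\lambda\ge5$.

\begin{theorem}\label{thm:exact}
Fix $\alpha,\kappa,r,\sigma^f,\Delta$ and $\eps,r_0\in(0,1)$. Suppose that Assumption~\ref{ass} holds, $C_e=T_e$ for all $e$, and $W_v\ge(1+r_0)\tau_v$ for all $v$. Then one can find in polynomial time an exact plan $\widehat P$ with $z(\widehat P)\le Z(P)-(1-\eps)G(P)$ for every exact plan $P$.
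\end{theorem}

\section{Inapproximability of the Fuel Savings}\label{sec:hard}
We now show that Theorem~\ref{thm:main} needs both $\delta>0$ and (A1), and that Theorem~\ref{thm:exact} needs $r_0>0$, unless $\mathrm P=\mathrm{NP}$. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix $\sigma^l,\sigma^f,\lambda$ and $\gamma>0$. Consider instances with two-way roads, $C_e=T_e$, $\Delta=1$, $W_v=\tau_v$, and polynomially bounded $H$. In each setting below, it is NP-hard to distinguish instances that have an exact plan with $Z=z_0$ and $G\ge(\shat/2-\gamma)z_0$ from instances in which every plan has $z\ge(1-\gamma)z_0$.
\begin{itemize}
\item[(a)] Plans are exact, and $d$ embeds in the real line with distortion at most $9$. In particular, (A1) holds with an absolute constant.
\item[(b)] Plans are $\delta$-plans for a suitable constant $\delta=\delta(\gamma)>0$, and the network is unrestricted.
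\end{itemize}
\end{theorem}

For $\lambda=2$, forming no platoons has approximation ratio $1/(1-\shat/2)$. By Theorem~\ref{thm:hard}(a), no polynomial-time algorithm for the exact CVPP has a smaller constant ratio unless $\mathrm P=\mathrm{NP}$.

\section{Concluding Remarks}
On road networks of bounded dimension, an arbitrarily small speed tolerance takes the savings of coordinated platooning from inapproximable to approximable within any accuracy. The exponents in our running times are large, and we make no claim that Algorithm~\ref{alg} is practical. Our benchmark is the best exact plan, not the best $\delta$-plan, and windows much longer than the trips are not covered. The main question left open is whether Theorem~\ref{thm:main}(a) can be achieved in polynomial time when $\rho<1$ and $\Delta$ is unbounded.

\begin{thebibliography}{99}\small
\bibitem{ASYM} M. Abdolmaleki, M. Shahabi, Y. Yin, N. Masoud. Itinerary planning for cooperative truck platooning. \emph{Transportation Res. B}, 2021.
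\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 1998.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{BGK} Y. Bartal, L.-A. Gottlieb, R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. \emph{SIAM J. Comput.}, 2016.
\bibitem{BAZ} A. K. Bhoopalam, N. Agatz, R. Zuidwijk. Spatial and temporal synchronization of truck platoons. ERIM report ERS-2020-014-LIS, 2020.
\bibitem{BBS} N. Boysen, D. Briskorn, S. Schwerdfeger. The identical-path truck platooning problem. \emph{Transportation Res. B}, 2018.
\bibitem{CFS} V. Cohen-Addad, A. E. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. arXiv:1812.08664.
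\bibitem{DK} Y. Dodis, S. Khanna. Designing networks with bounded pairwise distance. \emph{STOC}, 1999.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{FHW} S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. \emph{Theoret. Comput. Sci.}, 1980.
\bibitem{FW} G. N. Frederickson, B. Wittman. Speedup in the traveling repairman problem with constrained time windows. arXiv:1101.3960.
\bibitem{HM} D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 1985.
\bibitem{HJD} S. van de Hoef, K. H. Johansson, D. V. Dimarogonas. Fuel-efficient en route formation of truck platoons. \emph{IEEE Trans. Intell. Transp. Syst.}, 2018.
\bibitem{JS} A. Jayaprakash, M. R. Salavatipour. Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. arXiv:2106.15034.
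\bibitem{KP} B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM}, 2000.
\bibitem{LSL} E. Larsson, G. Sennton, J. Larson. The vehicle platooning problem: computational complexity and heuristics. \emph{Transportation Res. C}, 2015.
\bibitem{Luo} F. Luo. Coordinated vehicle platooning with fixed routes: efficient time discretization, strengthened formulation and approximation algorithms. arXiv:2205.11043.
\bibitem{LL} F. Luo, J. Larson. A repeated route-then-schedule approach to coordinated vehicle platooning: algorithms, valid inequalities and computation. \emph{Oper. Res.}, 2022. arXiv:2004.13758.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{RS} K. Ren, M. R. Salavatipour. Approximation schemes for orienteering and deadline TSP in doubling metrics. arXiv:2405.00818.
\bibitem{Talwar} K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. \emph{STOC}, 2004.
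\bibitem{XCC} W. Xu, T. Cui, M. Chen. Optimizing two-truck platooning with deadlines. arXiv:2210.01889.
\bibitem{ZL} B. Zhao, R. Leus. An improved decomposition-based heuristic for truck platooning. arXiv:2210.05562.
\end{thebibliography}

\appendix
\section{Supplement of Sections~\ref{sec:model} and~\ref{sec:relax}}\label{app:repair}

\begin{proof}[Proof of Observation~\ref{obs}]
Two groups that drive together may keep their own platoons. Hence $s$ is superadditive and nondecreasing, and $g$ is subadditive. Removing a vehicle from a platoon loses $\shat$ if the platoon is a pair and $\sigma^f$ otherwise. A platoon of size $j\le\lambda$ saves $\sigma^f-(\sigma^f-\sigma^l)/j\le\sbar$ per vehicle. For the lower bound, form as many full platoons as possible. A remainder of $j\ge1$ vehicles saves at least $(j-1)\sigma^f\ge(j-1)\sbar$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
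Fix a cheapest walk for each leg. Consider a vehicle $v$ with $k$ legs going from $(O_v,t)$ to $(D_v,t')$, with gap $\gamma$. Join the origin, the legs and the destination by fastest paths. These connectors take time at most $\kappa\gamma$ and cost at most $\kappa^2\gamma$. Parametrize the resulting walk by free-flow time $x\in[0,S]$.

Let $f_i$ be the scheduled start time of leg $i$ minus the position $x$ at which it starts. Put $f_0=t$ and $f_{k+1}=t'-S$. Each difference $f_{i+1}-f_i$ is a jump in time minus the duration of a connector, so
\[
V:=\sum_{i=0}^k|f_{i+1}-f_i|\le(1+\kappa)\gamma\le2\kappa\gamma .
\]
If $V>\delta S$, let $v$ drive alone on a fastest route. This costs at most $\kappa S\le\beta\gamma$. Removing $v$ from its legs does not increase their cost, since $g$ is nondecreasing.

Suppose $V\le\delta S$. Let $f$ be the step function that starts with value $f_0$ and changes to $f_i$ at the start of leg $i$, for $1\le i\le k$. Let $u$ be the continuous function with $u(0)=f_0$ that moves toward $f$ at rate $\delta$ whenever $u\ne f$ and is constant otherwise. The quantity $|u-f|$ grows only at jumps of $f$ and falls at rate $\delta$ while positive. Thus $u\ne f$ on a set of length at most $V/\delta$. Also $u$ stays between the least and greatest $f_i$, so $|u-f_{k+1}|\le V$. Define
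\[
w(x)=\operatorname{median}\{u(x),\ f_{k+1}-\delta(S-x),\ f_{k+1}+\delta(S-x)\}.
\]
This function is piecewise linear with slopes in $\{0,\pm\delta\}$, and it equals $u$ when $S-x\ge V/\delta$. In particular $w(0)=f_0$, and clearly $w(S)=f_{k+1}$. Let $v$ pass position $x$ at time $x+w(x)$. It leaves at $t$, arrives at $t'$, and has an allowed pace. Outside a set of length $2V/\delta$, whose fuel cost is at most $4\kappa^2\gamma/\delta$, it has pace $1$ and drives its legs exactly on schedule.

At each place on each leg, group the occurrences that are on schedule into platoons. They belong to distinct vehicles, since $x+w(x)$ is strictly increasing. By Observation~\ref{obs}, each missing occurrence lowers the saving rate by at most $1$. The extra fuel due to $v$ is therefore at most $\kappa^2\gamma+4\kappa^2\gamma/\delta\le\beta\gamma$. Charging double where the pace is not $1$ adds at most another $4\kappa^2\gamma/\delta$.
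\end{proof}

\section{Supplement of Section~\ref{sec:dp}}\label{app:dp}
We use the packing bound that follows by iterating (A1): a set of diameter $x$ contains at most $(2+x/y)^{O(\alpha+1)}$ elements with pairwise distances greater than $y$. It holds both for nodes and for points.

\begin{proof}[Proof of Lemma~\ref{lem:part}]
All radii lie in $[JK\ell,2JK\ell)$. So every node is assigned, and (a) follows from the packing bound.

Suppose a set $A$ of diameter $x\le\ell$ is split. The first center $o$ whose ball meets $A$ does not cover $A$. Hence the radius lies in $[\min_{i\in A}d(o,i),\max_{i\in A}d(o,i))$, an interval containing at most $x$ integers. Only centers within $2JK\ell$ of $A$ can play this role, and there are at most $c$ of them. The $J$ radii are distinct integers congruent to $\xi$ modulo $K\ell$. Each interval therefore contains at most one of them, and contains one with probability at most $x/(K\ell)$. This proves (b) and (c).
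\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
We claim that $F(B,R)$ is at least the cost of some family of leg sequences that joins the pairs of $R$ and serves the vehicles born in or below $B$. For $\bot$, regard each edge of an exact trajectory as a leg. For a box, replace each sent move by the sequence supplied by the child. By the triangle inequality, the resulting gaps total at most the gaps and assignment distances that were paid for. By subadditivity of $g$, a leg used in several boxes costs at most the sum of what was paid for it. Every vehicle not set aside is born in exactly one box of the chosen tree. We thus obtain a sketch, and Proposition~\ref{prop:repair} applies.

There are $(nK)^{O(1)}$ pairs of offsets and $n^{O(1)}(2cJ)^h$ boxes for each. There are $n^{O(1)}$ rules per box and option, and hence $n^{O(m)}$ admissible multisets. The term $\operatorname{match}$ is an assignment problem. Finally, $F(\bot,R)$ is a shortest-path problem over the times $t=0,\dots,H$. Its state records, for each of the at most $m$ trajectories under way during $[t,t+1]$, the current edge and the time it was entered. This takes time $n^{O(m)}$.
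\end{proof}

\section{Supplement of Section~\ref{sec:guar}}\label{app:main}
Fix an exact plan $P$. Rounding all departure times down preserves the windows and all simultaneous entries into edges. We may therefore assume that $P$ has integer times and groups simultaneous vehicles optimally. Write $Z=Z(P)$ and $G=G(P)$. In this appendix $e$ denotes a \emph{timed edge}, that is, an edge with an entry time. A \emph{traversal} is the use of a timed edge by one vehicle. If $e$ has $k_e$ traversals, then $G=\sum_eC_e\,s(k_e)$.

For a slab $I$ of level $\ell\le\ell_v$, the \emph{run} of $v$ in $I$ is the sequence of its traversals that start and end in $I$, provided there are any. A run is a contiguous part of the trip. Its nodes have diameter at most $\ell$, and its end points form a leg that costs no more than the run itself. If $\ell>\ell_{\min}$, a run has at most three \emph{parts}: the run in the first half of $I$, an edge that \emph{straddles} the midpoint, and the run in the second half.

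\subsection{Choosing the Offsets}
Let $L\ge0$ be an integer. A vehicle is \emph{discarded} if it is set aside or if its route is split by some $\Pi_{\ell,j}$ with $\ell\ge\ell_v$. A traversal of $v$ is \emph{lost} if $v$ is discarded, or if it lies in a run of a level $\ell$ with $2^{-L}\ell_v\le\ell<\ell_v$ that is split by some $\Pi_{\ell,j}$. Let $k'_e$ count the traversals of $e$ that are not lost, and put $G'=\sum_eC_e\,s(k'_e)$.

\begin{lemma}\label{lem:loss}
If $K\ge8(1+2c+cL)/\eps$, then some pair $(\zeta,\xi)$ has $G'\ge(1-\eps/2)G$.
\end{lemma}
\begin{proof}
Choose $\zeta$ and $\xi$ uniformly and independently. Vehicle $v$ is set aside with probability at most $W_v/\ell_v\le1/K$. By Lemma~\ref{lem:part}(c), its route is split at a level $\ell\ge\ell_v$ with probability at most $\sum_{\ell\ge\ell_v}cW_v/(K\ell)\le2c/K$. Given $\zeta$, a traversal lies in at most one run per level, and that run is split with probability at most $c/K$. So each traversal is lost with probability at most $\eps/8$.

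Nothing can be lost on $e$ if $k_e\le1$. If $k_e\ge2$, then $s(k_e)\ge\sbar(k_e-1)\ge\shat k_e/4$. The expectation of $s(k_e)-s(k'_e)$ is then at most $\shat k_e\eps/8\le\eps s(k_e)/2$.
\end{proof}

From now on, the offsets are those given by Lemma~\ref{lem:loss}.

\subsection{Transcribing a Plan into Rules}
We build a solution of \eqref{eq:dp} from the top down, choosing one option in each box. Discarded vehicles drive alone, and we are free to discard further vehicles. The \emph{active} runs of a box are those sent by its parent and the whole trips of the undiscarded vehicles born in it. Each active run is either \emph{closed} or \emph{opened}, and receives one rule whose head is its pair of end points.
\begin{itemize}
\item A closed run is driven as a single leg.
\item An opened run in a bottom box is sent to $\bot$.
\item Any other opened run has its parts as moves. The straddling edge is driven. The run in either half is driven if the chosen partition splits it, and is otherwise sent to the child that contains it.
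\end{itemize}
By induction, every active run lies inside its box. Each vehicle has at most one active run per box. So far all gaps and assignment distances are zero.

A traversal is \emph{delivered} if it is the straddling edge of an opened run or lies in a run sent to $\bot$. All delivered traversals of a timed edge $e$ are delivered in the same box, namely the lowest box of the chosen tree whose slab and node set contain $e$. Indeed, the level of delivery must be the lowest one with a slab containing $e$, and chosen boxes with the same slab have disjoint node sets. Let $k''_e$ count these traversals, and put $G''=\sum_eC_e\,s(k''_e)$.

Next we round. Let $0<\eta\le1/2$. For each level $\ell$, take a maximal set of points with pairwise distances greater than $\eta\ell/2$. Assigning each point to a nearest member gives \emph{cells} of diameter at most $\eta\ell$. The \emph{type} of a pair of points is its pair of cells. By the packing bound, the pairs inside one box have at most
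\[
Q=(JK/\eta)^{O(\alpha+1)}
\]
types. To \emph{snap} a set of active runs in a box, change their rules as follows.
\begin{itemize}
\item Replace all their driven moves of one type by the cheapest of them.
\item Replace all their moves of one type sent to one child by one of them, and change the corresponding heads in the child to match.
\item For the vehicles born in the box, replace all heads of one type by one of them.
\end{itemize}
A \emph{class} is the set of closed, snapped runs of one type in one box. Let $Y$ be the total cost of the runs in all classes, omitting a cheapest run from each class.

\begin{lemma}\label{lem:trans}
Suppose that in every box at most $M$ active runs are unsnapped, that either all or none of the opened runs are snapped, and that no run sent to $\bot$ is snapped. If $m\ge M+(M+2Q)((2c+1)Q+1)^3$, then
\begin{equation}\label{eq:trans}
z(\widehat P)\le Z-G''-\sbar Y+16\beta\eta\sum_{\text{snapped runs}}\ell ,
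\end{equation}
where $\ell$ is the level of the run.
\end{lemma}
\begin{proof}
A box receives at most $M+Q$ distinct pairs from its parent. Its snapped runs therefore have at most $M+2Q$ distinct heads. They have at most $((2c+1)Q+1)^3$ distinct sequences of moves, because a box has at most $2c$ children. So the rules of each box are admissible. Also, $\bot$ receives at most $M\le m$ pairs. By Proposition~\ref{prop:dp}, it suffices to bound the value of this solution.

Snapping one run displaces at most eight points, each by at most $\eta\ell$. Each such point enters at most two distances: one in the gap of its rule, and one in the gap of a child's rule or in an assignment cost. This gives the last term of \eqref{eq:trans}.

By subadditivity, we may price the driven moves of a box in separate groups. The traversals of a straddling edge $e$ all use the same leg, which costs at most $C_e$ whether or not they are snapped. They cost at most $C_e\,g(k''_e)$. The same bound holds for the edges delivered through $\bot$, since the original runs are feasible there. A class of $k$ runs with total cost $X$ and least cost $x$ uses one leg and costs at most
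\[
x\,g(k)\le x+(1-\sbar)(k-1)x\le X-\sbar(X-x).
\]
Every other driven run, and every discarded vehicle, costs no more than its own traversals without platooning. These cases account for every traversal exactly once, and summing gives \eqref{eq:trans}.
\end{proof}

Put $\theta=1/(2K(1+r))$. A run of level $\ell$ is \emph{long} if it lasts at least $\theta\ell$, and \emph{short} otherwise. A whole trip is long at its birth level, because $\ell_v<2KW_v\le\tau_v/\theta$. The \emph{source} of an active run is the lowest long run among itself and the runs from which it descends.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Take $J=1$ and $L=h$, and let $K$ be the least power of two allowed by Lemma~\ref{lem:loss}. Put
\[
\eta=\frac{\eps\sbar\theta}{400\beta h^2},\qquad M=\lceil\kappa Q/\eta\rceil\ge4hQ,
\]
and take the least $m$ allowed by Lemma~\ref{lem:trans}. Since $\sbar\ge\sigma^f/2$, we have $m=O(h^{O(\alpha+1)})$. Proposition~\ref{prop:dp} gives the stated running time.

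First consider the transcription that opens every run. It delivers every traversal that is not lost, so it has $G''\ge G'$. In this transcription, call a box \emph{heavy} if it has more than $M$ active runs, and \emph{crowded} if it has at least $2Q$ long active runs. Let $n_\ell$ be the number of active runs in heavy boxes of level $\ell$. Let $\mu_\ell$ be $\ell$ times the number of long active runs in crowded boxes of level $\ell$, and let $\mu=\max_\ell\mu_\ell$. We claim that
\begin{equation}\label{eq:heavy}
\sum_\ell\ell\,n_\ell\le2h^2\mu .
\end{equation}
The active runs of a heavy box belong to distinct vehicles, so they have distinct sources. These sources lie in the box and its ancestors, at most $h$ boxes in all. Fewer than $2hQ\le M/2$ of them lie in uncrowded boxes. Thus at least half the runs of a heavy box have sources in crowded boxes. A run of level $\ell'$ is the source of at most $\ell'/\ell$ runs of level $\ell$. Hence $\ell n_\ell\le2\sum_{\ell'}\mu_{\ell'}\le2h\mu$, which proves \eqref{eq:heavy}.

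\emph{Case 1: $\sbar\theta\mu\le4G$.} Close all runs in heavy bottom boxes, and snap all runs in all heavy boxes. The hypotheses of Lemma~\ref{lem:trans} hold. Consider a heavy bottom box whose runs have total cost $X$. Closing them lowers $G''$ by at most $\sbar X$, since $s(k)\le\sbar k$. They form at most $Q$ classes and each run costs at most $\kappa\ell_{\min}$, so they add at least $X-\kappa Q\ell_{\min}$ to $Y$. The net loss is at most $\kappa Q\ell_{\min}\le\eta M\ell_{\min}$, which is less than $\eta\ell_{\min}$ per run. By \eqref{eq:trans} and \eqref{eq:heavy},
\[
z(\widehat P)\le Z-G'+34\beta\eta h^2\mu\le Z-(1-\eps/2)G+0.34\,\eps G\le Z-(1-\eps)G .
\]

\emph{Case 2: $\sbar\theta\mu>4G$.} Choose $\ell^*$ with $\mu_{\ell^*}=\mu$. Discard all vehicles born below level $\ell^*$, and close all active runs of level $\ell^*$. The active runs at levels $\ell\ge\ell^*$ are unchanged. Snap all runs in the heavy boxes of those levels, and also the long runs in the crowded boxes of level $\ell^*$. The hypotheses of Lemma~\ref{lem:trans} again hold.

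In each of these crowded boxes, $Y$ omits at most $Q$ of at least $2Q$ long runs, and each long run costs at least $\theta\ell^*$. Hence $Y\ge\theta\mu/2$. The levels of the snapped runs sum to at most $2h^2\mu+\mu$. Therefore
\[
z(\widehat P)\le Z-\sbar\theta\mu/2+48\beta\eta h^2\mu\le Z-\sbar\theta\mu/4<Z-G .
\]
This proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}
Let $K\ge8\kappa$ be a large constant power of two, fixed below, and put $\eta=K^{-2}$. In part (b), call every active run \emph{eligible}. In part (c), call only the long ones eligible. In each box, whenever at least $1/\eta$ eligible runs have the same type, close and snap all of them. Open the remaining runs and leave them unsnapped. A box then has fewer than $1/\eta$ opened eligible runs of each type.

\emph{Step 1: for every box $B$ there are at most three boxes, among $B$ and its ancestors, such that each opened run of $B$ is contained in an opened eligible run of one of them.}

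In part (b), the box $B$ itself suffices. In part (c), every edge takes time at most $\kappa\tau_{\min}\le\ell_{\min}/8$, and $\theta\le1/8$. Take a short run in $B=(U,I)$. Its source is eligible and was opened. Let $t$ be the midpoint of the source's slab, and suppose by symmetry that $I$ lies to the right of $t$.

The vehicle's run in the right half of that slab is short, so it is a proper part of the source. The preceding traversal therefore starts before $t$, and the run starts before $t+\ell_{\min}/8$. As long as this run is short in a slab $[t,t+x]$, it ends before $t+x/4$ and so lies in the left half of that slab. Descending level by level, we find that $t$ is an end of $I$. The slab $I$ has two ends, and any time is the midpoint of at most one slab. Hence the sources of the short runs of $B$ lie in at most two ancestors. The long runs of $B$ are themselves eligible, which completes Step 1.

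In particular, a box has at most $M=3Q/\eta$ unsnapped runs, and Lemma~\ref{lem:trans} applies.

\emph{Step 2: choosing the options.}
By the packing bound, the pairs within distance $2\ell'$ of a given point have $\eta^{-O(\alpha+1)}$ types at level $\ell'$. A box of level $\ell'$ thus has at most $N_0=K^{O(\alpha+1)}$ opened eligible runs with both end points in such a ball. The bound $N_0$ does not depend on $J$. Let $J$ be the least power of two greater than $6cN_0$, and let $L=\log_2(4JK)$. Since $L=O(\log K)$, the hypothesis of Lemma~\ref{lem:loss} holds for all large $K$.

Let $B$ have level $\ell>\ell_{\min}$. Call a vehicle with an opened run in $B$ \emph{old} if $\ell_v\ge4JK\ell$. An old vehicle has an opened run in the ancestor of $B$ at level $4JK\ell$. Apply Step 1 to that ancestor. It shows that the run of each old vehicle in $B$ is contained in an opened eligible run in one of three fixed boxes, each of some level $\ell'\ge4JK\ell$. The points of $B$ have diameter at most $\ell'$, so the end points of that run are within $2\ell'$ of a fixed point of $B$. Hence there are at most $3N_0$ old vehicles.

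They have at most $6N_0$ runs in the two halves of the slab. By Lemma~\ref{lem:part}(b), each of these runs is split by at most $c$ options. We choose an option that splits none of them. Any run that is split at this step then belongs to a vehicle with $\ell_v\le2JK\ell=2^L(\ell/2)$, so its traversals are lost.

\emph{Step 3: the cost.}
By Step 2, every traversal that is not lost is delivered or lies in a closed run. Let $X$ be the total cost of the closed runs. Observation~\ref{obs} gives $G''\ge\max\{0,G'-\shat X\}$. For every $y\in[0,1]$ it follows that
\begin{equation}\label{eq:rho}
G''+y\sbar X\ge y\rho\,(G'-\shat X)+y\sbar X=y\rho\,G'.
\end{equation}
Every class has at least $1/\eta$ runs, so $Y\ge(1-\eta)X$.

In part (b), the closed runs of a vehicle lie in slabs with disjoint interiors inside its birth slab. Their levels sum to at most $\ell_v\le\tau_v/\theta$. Since $\sum_v\tau_v\le Z$, the last term of \eqref{eq:trans} is at most $16\beta\eta Z/\theta=32\beta(1+r)Z/K$. For large $K$ this is at most $\eps Z/2$, and also $\eta\le\eps/2$. Using \eqref{eq:rho} with $y=1-\eps/2$ and the bound $G\le Z/2$, we get
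\[
z(\widehat P)\le Z-(1-\eps)\rho\,G+\eps Z/2\le(1+\eps)Z-\rho\,G .
\]

In part (c), each closed run is long and so costs at least $\theta\ell$. The last term of \eqref{eq:trans} is then at most $32\beta(1+r)X/K$. For large $K$ this gives $z(\widehat P)\le Z-G''-(1-\eps/2)\sbar X$. By \eqref{eq:rho}, $z(\widehat P)\le Z-(1-\eps)\rho\,G$.

In both parts $K$, $J$ and $m$ are constants, and $h=O(\log n)$. By Proposition~\ref{prop:dp}, the running time is polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Take $J=1$, $L=0$ and a constant $K$ as in Lemma~\ref{lem:loss}, and try all offsets. Assign each vehicle not set aside to the top box that contains its origin and window. Let $P_B$ be the restriction of $P$ to the vehicles of box $B$, grouped optimally. Undiscarded vehicles that share a timed edge have the same top box. For the offsets of Lemma~\ref{lem:loss} we thus have $\sum_BG(P_B)\ge(1-\eps/2)G$. It suffices to find, for each $B$, an exact plan with fuel at most $Z(P_B)-(1-\eps/2)G(P_B)$.

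Put $\eta=\min\{r_0/(3\kappa),\eps\sbar/(8\kappa)\}$, and form cells of diameter at most $\eta\tau_{\min}$ as before. Group the vehicles of $B$ by the cells of $(O_v,T_v^O)$ and $(D_v,T_v^O)$. These points lie in a set of diameter $O(K^2(1+r)\Delta\tau_{\min})$, so the number of groups is at most a constant $Q'$. If $B$ has at most $4Q'\Delta/\eps$ vehicles, solve it optimally by enumerating their departure and arrival times and using the routine for $\bot$.

Otherwise, in each group take a member $u$ with least $\tau_u$, and let $t$ be the largest $T_v^O$ in the group plus $\kappa\eta\tau_{\min}$. Each member $v$ departs so that a fastest path brings it to $O_u$ exactly at time $t$. The group follows a fastest path to $D_u$, and $v$ continues on a fastest path to $D_v$. By (A2), $v$ leaves no earlier than $T_v^O$ and arrives by $T_v^O+(1+3\kappa\eta)\tau_v\le T_v^D$. Since $g(k)\le(1-\sbar)k+\sbar$, the fuel for $B$ is at most
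\[
(1-\sbar+2\kappa\eta)\sum_{v\in B}\tau_v+\sbar Q'\Delta\tau_{\min}
\le\big(1-(1-\eps/2)\sbar\big)\sum_{v\in B}\tau_v .
\]
The required bound follows from $\sum_{v\in B}\tau_v\le Z(P_B)$ and $G(P_B)\le\sbar Z(P_B)$. \qed

\section{Supplement of Section~\ref{sec:hard}}\label{app:hard}
Write $[q]=\{1,\dots,q\}$. We use the following form of the hardness of label cover \cite{ALMSS,Raz,Feige}. For every $\gamma>0$ there are constants $b,q$ for which the following problem is NP-hard. We are given a $b$-regular bipartite graph with a nonempty relation $\Phi_f\subseteq[q]^2$ on each edge $f$. We must distinguish the case in which some labeling of the vertices by $[q]$ satisfies all relations from the case in which every labeling satisfies at most a $\gamma$ fraction.

The cited results give a constant degree on each side. To make the two degrees equal, replace each vertex by as many copies as its degree and each edge by a complete bipartite graph. This does not change the optimal fraction, as one sees by taking the label of a random copy of each vertex.

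\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $1/\gamma$ is an integer. Let each side of the graph have $N$ vertices. Color the edges with $[b]$ so that each color forms a perfect matching. Fix $k\ge2$ and a map $\chi:[k]^2\to[b]$ such that, for all $A,A'\subseteq[k]$, every color occurs on $A\times A'$ at most
\begin{equation}\label{eq:mix}
\frac{|A||A'|}{b}+\frac{\gamma k^2}{bq^2}
\end{equation}
times. By Hoeffding's inequality, a random map fails with probability at most $b4^k\exp(-2\gamma^2k^2/(b^2q^4))$. So a suitable map exists for a constant $k$.

\emph{Construction.}
There is a \emph{row vehicle} $(u,i)$ for each left vertex $u$ and $i\in[k]$, and a \emph{column vehicle} $(w,j)$ for each right vertex $w$ and $j\in[k]$. A \emph{meeting} is a triple $(f,i,j)$ in which the edge $f=uw$ has color $\chi(i,j)$. Its vehicles are $(u,i)$ and $(w,j)$. A row vehicle has one meeting for each $j$, and a column vehicle has one for each $i$. There are $Nk^2$ meetings.

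Let $y$ be a positive integer, chosen below, and put $x=y/\gamma$ and $\omega=x+2y$. For each vehicle $v$ and label $a$, create a path $[v,a,0],\dots,[v,a,k]$ with edges of length $\omega$. Identify the nodes $[v,a,0]$ over all $a$ to form $O_v$, and the nodes $[v,a,k]$ to form $D_v$.

For each meeting $(f,i,j)$, with row vehicle $v$ and column vehicle $v'$, and each $(a,a')\in\Phi_f$, create a \emph{shared edge} of length $x$ on two new nodes. Add edges of length $y$ from $[v,a,j-1]$ and $[v',a',i-1]$ to its tail, and from its head to $[v,a,j]$ and $[v',a',i]$. Call all edges created so far \emph{forward}.

Define a potential by $\varphi([(u,i),a,t])=(i+t)\omega$ and $\varphi([(w,j),a,t])=(j+t)\omega$. A shared edge of $(f,i,j)$ has potential $(i+j-1)\omega+y$ at its tail and $x$ more at its head. Every forward edge raises $\varphi$ by exactly its length. Join the nodes of each potential value by a path of unit edges, and make all edges two-way. Lengths serve as both times and costs. Give $v$ the window $[\varphi(O_v),\varphi(D_v)]$. Then $W_v=\tau_v=k\omega$ and $z_0=2Nk^2\omega$. A route that is not entirely forward has length at least $k\omega+1$.

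\emph{The two settings.}
For (a), let $y$ be the number of nodes. Exact plans can use only forward routes. Consecutive potential values differ by at least $y$ and are joined by a forward edge. Hence two nodes whose potentials differ by $D>0$ have distance between $D$ and $3D$. The distance between two nodes of equal potential is their distance on the unit path. Map each node to its potential plus half its position on that path. This multiplies every distance by a factor in $[1/6,3/2]$, so the distortion is at most $9$.

For (b), let $y=1$ and $\delta=1/(k\omega+2)$, which is a constant. Since $(1-\delta)(k\omega+1)>k\omega$, a $\delta$-plan can also use only forward routes. In both settings, every plan has $Z=z_0$.

\emph{A forward route determines a label.}
Give index $i$ to the nodes of the vehicles $(u,i)$ and to both ends of the shared edges of the meetings $(f,i,j)$. Give index $t+1/2$ to each node $[(w,j),a,t]$. No forward edge lowers the index. A forward route of $(u,i)$ starts and ends at index $i$, so it never visits a node of a column vehicle. After entering a shared edge from its path for label $a$, it must therefore return to the same path. So it uses one label throughout. The symmetric argument applies to column vehicles. Consequently a platoon can form only on a shared edge, between the two vehicles of a meeting whose labels satisfy $\Phi_f$. Each such meeting saves at most $\shat x$.

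\emph{Completeness.}
Given a labeling that satisfies all relations, let each vehicle use the label of its vertex and the corresponding shared edge of each of its meetings. Let it pass each node at time $\varphi$. Every meeting then yields a pair, and
\[
G=\shat xNk^2=\frac{\shat z_0}{2(1+2\gamma)}\ge(\shat/2-\gamma)z_0 .
\]

\emph{Soundness.}
Suppose that every labeling satisfies at most a $\gamma$ fraction of the relations, and take any plan. Choose $i,j\in[k]$ uniformly and independently. Give each left vertex $u$ the label of $(u,i)$ and each right vertex $w$ the label of $(w,j)$. If $p_f$ is the probability that $f$ is satisfied, then $\sum_fp_f\le\gamma bN$.

For $f=uw$, let $A_a$ be the set of $i$ for which $(u,i)$ has label $a$, and define $A'_{a'}$ likewise for $w$. Then $p_f=k^{-2}\sum_{(a,a')\in\Phi_f}|A_a||A'_{a'}|$. Summing \eqref{eq:mix} over $\Phi_f$ shows that at most $(k^2/b)(p_f+\gamma)$ meetings on $f$ have satisfying labels. The total over all $bN$ edges is at most $2\gamma Nk^2$. Hence $G\le2\gamma Nk^2\shat x\le\gamma z_0$, and $z\ge(1-\gamma)z_0$.
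\end{proof}

\end{document}
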